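# Under Blind Interventions, Population Frequencies of a Positive Discrete Causal Model Are Unconfounded Exactly on Polytrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ independent units that share one causal model with finitely many values, strictly positive probabilities and independent noise. For each variable, record only how many units take each value. An intervention on such a frequency table must be realized by choosing units. We call the realization *blind* if it may use earlier tables but not the states of individual units. If the unit-level graph is a polytree, the tables form a causal Bayesian network under natural realizations. We prove the converse: if the graph has an undirected cycle, the tables are confounded for every $N\ge2$ and every blind realization. The worst-case gap between observation and intervention then exceeds a positive constant that depends on the model but not on $N$. No faithfulness or genericity is assumed. If the gap is averaged over observed tables instead, it tends to zero when every cycle has at least three colliders. On all other graphs it stays away from zero for almost all parameters.

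**Keywords:** Causality, Causal Abstraction, Aggregation, Confounding

## 1 Introduction

Public policy is largely discussed in terms of rates: the share of people who are elderly, vaccinated, employed or in hospital. The mechanisms behind these rates act on individuals, but the data and the policy targets refer to populations. Whether one may draw a causal graph over rates is therefore a basic question.

Zhu et al. (2024) showed that questions of this kind only have an answer relative to a *micro-realization*, which says how a macro-intervention is carried out. They proved that an unconfounded cause-effect pair stays unconfounded under the *natural* realization, which copies the observed distribution of micro states. Three challenges stand between this result and general graphs.

**Challenge 1. The known criteria for larger graphs are not decisive.** The macro backdoor adjustment of Zhu et al. needs an independence condition on micro states, and they leave more tractable conditions open. Work on aggregated observational data gives sufficient conditions for preserving conditional independences, or integral criteria for three variables (Danks and Glymour, 2001; Chu et al., 2003; Fan et al., 2024).

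**Challenge 2. Confounding can cancel.** Zhu et al. show that special parameters and realizations can make a confounded system unconfounded after aggregation. A counterexample, or an argument for generic parameters, therefore cannot tell us whether a given system can be aggregated.

**Challenge 3. An exact failure may be negligible.** Populations are large, so an error that vanishes as they grow may be of no consequence.

We resolve these challenges for frequency tables of independent, identically distributed units with positive discrete distributions, under realizations that do not inspect individual units. Our contributions are as follows.

1. With independent noise, the tables are unconfounded if and only if the unit-level graph is a polytree. This holds for each $N\ge2$, with no exceptional parameters. On other graphs the worst-case gap is bounded away from zero uniformly in $N$ (Theorem 1).
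2. Aggregation never removes unit-level confounding in this setting (Corollary 2). We also determine which cross-tabulations of causally consecutive variables give an unconfounded macro model (Corollary 3).
3. On typical tables of large populations, confounding vanishes if every cycle has at least three colliders, and persists for almost all parameters otherwise (Theorem 2).

The positive half of Theorem 1 is elementary, and observational versions of it are known for binary variables. The converse is the main result. Appendix C discusses related work.

## 2 Preliminaries: Tables and blind interventions

**Definition 1 (unit model).** A *unit model* is a structural causal model with independent noise on variables $X_1,\dots,X_n$, listed in causal order. Each range $\mathcal X_i$ is finite with at least two elements, and $P(x)>0$ for all $x$. Its graph $G$ has the edge $j\to v$ if and only if $P(x_v\mid x_{<v})$ depends on $x_j$.

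An edge thus only has to matter for some values of the other parents. By a *cycle* we mean a cycle of the skeleton of $G$. A *collider* of a cycle is a node into which both adjacent edges of the cycle point. A *polytree* is a DAG without cycles, connected or not.

**Definition 2 (population, table).** A *population* consists of $N$ independent copies of the unit model. The micro-variable at node $i$ is the *column* $\mathbf X_i=(X_i^1,\dots,X_i^N)$. The macro-variable $\bar X_i$ is its *table*, which counts how often each value occurs.

For a binary variable, the table is the total, or equivalently the rate.

**Definition 3 (blind micro-realization).** A *blind micro-realization* of $do(\bar x_s)$ replaces $\mathbf X_s$ by a column with table $\bar x_s$, drawn with fresh randomness. Its distribution may depend on the model, the labels of the units and the tables $\bar x_{\le s}$.

This includes the natural realization $P(\mathbf X_s\mid\bar x_s)$ of Zhu et al. (2024), and their variant that also conditions on earlier macro-variables. By symmetry, both are uniform on the columns with table $\bar x_s$.

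### 2.1 Confounding between tables

**Definition 4 (confounding gap).** For $s<v$, let
$$\Delta_{s,v}(\bar x_{<v})=\mathrm{TV}\big(P(\bar X_v\mid \bar x_{<v}),\ P(\bar X_v\mid \bar x_{<v},do(\bar x_s))\big),$$
where TV is total variation distance. The *worst-case gap* and the *typical gap* are
$$\varepsilon_N=\max_{s<v}\ \max_{\bar x_{<v}}\Delta_{s,v}(\bar x_{<v}),\qquad \delta_N=\max_{s<v}\ E\big[\Delta_{s,v}(\bar X_{<v})\big],$$
where the expectation is observational. The tables are *confounded* if $\varepsilon_N>0$.

For two variables this is the macro-confounding of Zhu et al. The next proposition shows that the gaps are well defined, and that adding arrows to the macro graph cannot explain a positive gap.

**Proposition 1.**

(a) The law of the tables under a single intervention $do(\bar x_s)$ is the same for all blind realizations.

(b) Suppose that, for some blind realizations, the observational law and all interventional laws of the tables are those of a causal Bayesian network on $\bar X_1,\dots,\bar X_n$, with any DAG and no hidden variables. Then $\varepsilon_N=0$.

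## 3 Every cycle confounds

We start with the smallest example. Proofs are collected in Appendix A.

**Example 1.** Let $X$ be a fair bit, let $Y=X$ with probability $3/4$, and let $P(Z=1\mid x,y)=(1+x+y)/4$. Take $N=2$ and totals $\bar x=\bar y=1$. The totals do not say whether the unit with $X=1$ is the unit with $Y=1$. This has probability $9/10$ under observation and $1/2$ under a blind intervention on $\bar Y$. The event $\bar Z=2$ has probability $3/16$ if the two units coincide, and $4/16$ otherwise. Hence
$$P(\bar Z=2\mid\bar x,\bar y)=\tfrac{31}{160}\ne\tfrac{35}{160}=P(\bar Z=2\mid \bar x,do(\bar y)).$$

The hidden confounder here is the way the columns are matched with each other. Our main theorem says that every cycle produces such a confounder, and that it never cancels.

**Theorem 1.** Consider a unit model as in Definition 1, with graph $G$.

(a) If $G$ is a polytree, then $\varepsilon_N=0$ for all $N$. Moreover, for every set $S$ of nodes, natural realizations give
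$$P(\bar x_{S^c}\mid do(\bar x_S))=\prod_{v\notin S}P(\bar x_v\mid\bar x_{\mathrm{pa}(v)}).$$

(b) If $G$ is not a polytree, there is a constant $c>0$, depending on the model, such that $\varepsilon_N\ge c$ for all $N\ge2$. In particular, for no $N\ge2$ and no blind realizations do the tables form a causal Bayesian network without hidden variables.

The difficulty in (b) is that the edges of a cycle may act in incompatible contexts. The variables that select those contexts create further cycles, whose contributions could cancel. We give three operations that shrink a model without increasing the gap, and we classify the models that cannot be shrunk further. There are only two types. In one, observation and intervention differ in the mean of a total, and in the other they differ in its variance.

### 3.1 Backdoor adjustment

**Corollary 1.** Let a unit model have the graph $X\to Y\to Z$, $X\to Z$. For every $N\ge2$ and every blind realization, the macro backdoor formula $P(\bar Z\mid do(\bar y),\bar x)=P(\bar Z\mid\bar y,\bar x)$ fails for some $\bar x,\bar y$.

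So the sufficient condition of Zhu et al. for this graph is never met by frequency tables of a positive model.

**Remark.** Blindness is needed. If $\mathbf Y$ is drawn from $P(\mathbf Y\mid\bar y,\mathbf X)$, the formula holds, because $P(\mathbf X\mid\bar x,\bar y)=P(\mathbf X\mid\bar x)$ by symmetry. This realization requires each unit's value of $X$.

### 3.2 Confounded unit models

**Corollary 2.** Allow the noise terms within a unit to be dependent, and keep the rest of Definition 1. Then $\varepsilon_N\ge\varepsilon_1$ for all $N$. If $\varepsilon_1=0$ and $G$ is a polytree, then $\varepsilon_N=0$ for all $N$. In every other case, $\inf_{N\ge2}\varepsilon_N>0$.

For general aggregations, Zhu et al. show that confounding can both appear and disappear. In our setting it can only appear.

## 4 Typical tables in large populations

The tables that witness Theorem 1(b) may be rare in observational data. For typical tables there is a different threshold.

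**Theorem 2.** Fix a DAG $G$ and finite ranges with at least two values each.

(a) If every cycle of $G$ has at least three colliders, then $\delta_N\to0$ for every unit model with graph $G$.

(b) Otherwise, $\liminf_N\delta_N>0$ for Lebesgue-almost all positive mechanisms on $G$.

The reason is that typical fluctuations of the tables are Gaussian. They therefore reflect only the pairwise distributions of the unit model, which do not detect cycles with three or more colliders.

## 5 Example application scenarios

**Choosing what to cross-tabulate.** A statistical office can publish joint tables for groups of variables. An intervention on a group then sets its joint table.

**Corollary 3.** Partition the variables of a unit model into groups that are consecutive in the causal order. Draw an arrow between two groups whenever $G$ has an edge from one to the other. For each $N\ge2$, the joint tables of the groups are unconfounded under blind realizations if and only if this group graph is a polytree.

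For instance, suppose that age affects vaccination and that both affect hospitalization. The three separate tables are confounded. The joint table of age and vaccination, together with the hospitalization table, is unconfounded.

**Outcomes with shared causes.** Suppose that two diseases each depend on the same two independent exposures. No exposure-disease pair has a confounder. Still, the graph has a cycle with two colliders, so the four rates are confounded, and for almost all parameters this persists on typical data. Now suppose that three diseases depend on the three different pairs among three independent exposures. The only cycle has three colliders. The six rates are confounded, but the typical gap tends to zero.

## 6 Conclusion

For frequency tables of positive discrete models under blind interventions, the unit-level graph alone decides whether an unconfounded macro model exists. Polytrees always admit one. Other graphs never do, whatever the parameters and the population size $N\ge2$.

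Our results assume independent, identically distributed units and full tables. They do not classify sums of variables with more than two values, or realizations that inspect individual units.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

(a) Let $\mathbf U$ collect the noise terms of all units, and let $\mathbf A$ be the imposed column. The tables are a function $T(\mathbf U,\mathbf A)$ that is unchanged when the same permutation of units is applied to both arguments. Given $\bar X_{<s}$, the array $\mathbf U$ is exchangeable and independent of $\mathbf A$. So the conditional law of $T(\mathbf U,\mathbf a)$ is the same for all columns $\mathbf a$ with table $\bar x_s$.

(b) The mechanism of $\bar X_v$ in the network is its law when all other tables are set. This law does not depend on $\bar x_{>v}$, since later interventions do not affect earlier variables. By the truncated factorization, both conditionals in $\Delta_{s,v}$ equal this mechanism. ∎

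We will use the following consequence of (a). Let $P'$ be the unit law in which $X_s$ is redrawn independently from its marginal. Then $P(\bar X_v\mid\bar x_{<v},do(\bar x_s))$ is the law of $\bar X_v$ given $\bar x_{<v}$ for $N$ independent units with law $P'$.

### A.2 Proof of Theorem 1(a)

Fix $S$, $\bar x_S$ and $v\notin S$. Write $G_{<v}$ for the subgraph induced by the nodes before $v$. Since $G$ has no cycle, the parents of $v$ lie in different components of $G_{<v}$.

Under natural realizations, the arrays of different components are independent, and the law of each is invariant under permutations of the units. Conditioning on $\bar x_{<v}$ preserves both properties. So the parent columns are conditionally independent, and each is uniform given its table.

Hence $P(\bar x_v\mid\bar x_{<v},do(\bar x_S))$ depends only on $\bar x_v$ and $\bar x_{\mathrm{pa}(v)}$, and not on $S$. Taking $S=\emptyset$ identifies it with $P(\bar x_v\mid\bar x_{\mathrm{pa}(v)})$. The chain rule finishes the proof. ∎

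### A.3 Linked pairs

A *box* is a product $\prod_{i\in I}\mathcal X_i$ of nonempty finite sets. Let $a$ be a positive function on a box. Its *interaction graph* $\Gamma(a)$ joins $i$ and $j$ if $a$ has odds ratio different from $1$ on some $2\times2$ face in these two coordinates, with the other coordinates fixed.

By Möbius inversion, $\log a$ is a sum of functions of the cliques of $\Gamma(a)$. This is the Hammersley–Clifford theorem (Lauritzen, 1996). In particular, $a$ factorizes over the components of $\Gamma(a)$. We call $a$ *flat* if it is a product of one-variable functions. The *rank* $r(a)$ is the number of edges in a spanning forest of $\Gamma(a)$. *Generic* means outside the zero set of a nonzero polynomial.

A *pair* $(a,f)$ consists of such an $a$ and a function $f$ from the box to $(0,1)$. A variable is *active* if $f$ depends on it. The pair is *linked* if two distinct active variables lie in the same component of $\Gamma(a)$.

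Given one table of size $N$ for each variable, consider two random arrays:

- The *weighted* array has independent rows with law proportional to $a$, conditioned on the tables.
- The *uniform* array has independent columns, each uniform given its table.

Multiplying $a$ by a flat function does not change the weighted array. Given either array, with rows $x^1,\dots,x^N$, let $\bar Z$ be a sum of independent Bernoulli$(f(x^m))$ variables. Let $d_N(a,f)$ be the largest TV distance between the two laws of $\bar Z$, over all choices of tables.

**Proposition 2.** If $(a,f)$ is linked, then $\inf_{N\ge2}d_N(a,f)>0$.

*Proof.* **Step 1: three reductions.** None of the following operations increases $d_N$, for any $N$.

1. *Restrict $a$ and $f$ to a sub-box.* This only restricts the choice of tables.
2. *For an inactive variable $k$, replace $a$ by $\sum_{x_k}t(x_k)a$, with $t>0$.* The new weighted law of $\bar Z$ is a mixture of old weighted laws over $\bar x_k$. The uniform law does not depend on $\bar x_k$.
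3. *For a variable $k$ isolated in $\Gamma(a)$, drop its factor from $a$ and replace $f$ by $\sum_{x_k}t(x_k)f$, with $t$ a probability vector.* Both new laws are mixtures of the old ones over the same multinomial law of $\bar x_k$.

For generic $t$, operation 2 keeps a pair linked, by Lemma 1. So does operation 3, because each other active variable stays active for some point mass $t$, and hence for generic $t$.

Among the linked pairs reachable by these operations, choose one that minimizes $\sum_i|\mathcal X_i|$. It suffices to treat this pair, which we again call $(a,f)$. All its $d\ge2$ variables are active, none is isolated in $\Gamma(a)$, and no restriction to a proper sub-box is linked.

**Step 2: $\Gamma(a)$ is connected.** Suppose that $K$ is a component and $J=I\setminus K$ is nonempty. Take distinct $j,k\in K$. Choose $y,y'\in\mathcal X_J$ such that $f(\cdot,y)$ depends on $x_j$ and $f(\cdot,y')$ depends on $x_k$.

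Restricting each $l\in J$ to $\{y_l,y'_l\}$ leaves a linked pair. By minimality, all variables in $J$ are therefore binary, and $y$ is the vertex opposite to $y'$. Keeping $y'$ fixed, we see that $y$ is the only point of $\mathcal X_J$ at which $f$ depends on $x_j$.

So there are $x,x'\in\mathcal X_K$, differing only at $j$, such that $f(x,\cdot)-f(x',\cdot)$ is a nonzero multiple of the indicator of $y$. This function depends on every variable in $J$. Now fix variable $k$ at its value in $x$. All variables in $J$ stay active, and $J$ still contains a component with at least two vertices. This proper restriction is linked, a contradiction.

**Step 3: a rank inequality.** In the interaction graph of $(x,z)\mapsto f(x)^z(1-f(x))^{1-z}$, with $z\in\{0,1\}$, the variable $z$ is adjacent to every active variable. By Lemma 1, we can choose positive $t_0\ne t_1$ such that
$$b=t_1f+t_0(1-f)$$
has a connected interaction graph.

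Let $B$ be a proper sub-box in which $d_B\ge1$ variables keep at least two values. We claim that
$$r(a|_B)+r(b|_B)\le d_B-1.\tag{1}$$
Suppose that $\ell\ge1$ variables are active on $B$. They lie in different components of $\Gamma(a|_B)$, so $r(a|_B)\le d_B-\ell$. Edges of $\Gamma(b|_B)$ join only active variables, so $r(b|_B)\le\ell-1$. If no variable is active on $B$, then $r(b|_B)=0$. In both cases (1) follows.

**Step 4: all variables are binary.** Suppose that $|\mathcal X_i|\ge3$, and consider deleting one value from $\mathcal X_i$. Each edge of $\Gamma(a)$ or $\Gamma(b)$ is destroyed by at most one such deletion:

- An edge that avoids $i$ has a witnessing face, which uses just one value of $x_i$.
- An edge $\{i,j\}$ is witnessed by a ratio, between two values of $x_j$ in a fixed context, that is a nonconstant function of $x_i$. On three or more points, at most one deletion makes such a function constant.

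Take spanning trees of $\Gamma(a)$ and $\Gamma(b)$. Some deletion destroys at most a third of their $2(d-1)$ edges. On the resulting sub-box, the ranks sum to at least $\frac43(d-1)$. This contradicts (1).

**Step 5: classification.** We show that, after relabelling values, the box is $\{0,1\}^d$ and $a$ is a flat function times $\lambda^{1[x=\mathbf 0]}$ with $\lambda\ne1$. We also show that $f$ has one of two forms:

- Type I: $f=\text{affine}+\beta x_1\cdots x_d$, with $\beta\ne0$.
- Type II: $d=2$ and $f=\gamma+\alpha_1x_1+\alpha_2x_2$, with $\alpha_1\alpha_2\ne0$.

For $d=2$ this is immediate, so let $d\ge3$. Summing (1) over the $2d$ facets of the cube bounds the total rank by $2d(d-2)$. By Lemma 2, each of $a$ and $b$ contributes at least $d(d-2)$, so both attain equality. Hence
$$a=\text{flat}\cdot\lambda^{1[x=p]},\qquad b=h\cdot\kappa^{1[x=q]},$$
for vertices $p,q$, a flat function $h$, and $\lambda,\kappa\ne1$.

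If $p_i=q_i$ for some $i$, both interaction graphs are complete on the facet $x_i=p_i$, which contradicts (1). So we may take $p=\mathbf 0$ and $q=\mathbf 1$.

On each facet $x_i=0$, the interaction graph of $a$ is complete, so $b=h$ depends on at most one variable there. Since $d\ge3$, any two variables are both free on one of these facets. Thus the flat function $h$ has at most one nonconstant factor, and it is affine. It follows that $b=h+(\kappa-1)h(\mathbf 1)x_1\cdots x_d$, so $f$ is of type I.

**Step 6: both types have a gap.** Let $L$ be the number of rows equal to $\mathbf 1$. Below, "const" depends only on the tables.

- In type I, $E[\bar Z\mid\text{array}]=\text{const}+\beta L$.
- In type II, $E[\bar Z\mid\text{array}]=\text{const}$ and $\mathrm{Var}(\bar Z\mid\text{array})=\text{const}-2\alpha_1\alpha_2L$.

First fix $N\ge2$, and take tables with exactly one $1$ in each column. Let $R$ be the number of nonzero rows, so that $L=1[R=1]$. The weighted array has density proportional to $\lambda^{-R}$ with respect to the uniform array. Therefore
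$$E_{\rm weighted}[L]=\frac{E_{\rm uniform}[L]}{E_{\rm uniform}[\lambda^{1-R}]}.$$
The numerator is positive. The denominator differs from $1$, because $R\ge1$, $P(R\ge2)>0$ and $\lambda\ne1$. So the two laws of $\bar Z$ have different means in type I and different variances in type II. Hence $d_N>0$.

It remains to show that $\liminf_N d_N>0$. Let $Q(x)=\lambda^{1[x=\mathbf 0]}/W$, where $W=2^d+\lambda-1$. Under $Q$, each coordinate has mean $\mu=2^{d-1}/W$. Since $W\ne2^d$, we have $Q(\mathbf 1)=1/W\ne\mu^d$.

Take tables with $\lfloor N\mu\rfloor$ ones in each column. Apply Lemma 3 to $Q$ and to the product of its marginals. In probability, $L/N$ tends to $Q(\mathbf 1)$ in the weighted array and to $\mu^d$ in the uniform array.

In type I, $\bar Z/N$ then has two different limits in probability, so $d_N\to1$. In type II, apply the central limit theorem conditionally on the array. With the same centring in both cases, $(\bar Z-\text{const})/\sqrt N$ converges to centred normal laws with different variances. So $\liminf_N d_N>0$ here too. ∎

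### A.4 Proof of Theorem 1(b)

We construct a linked pair, independent of $N$, with $d_N\le\varepsilon_N$. Proposition 2 then gives the constant $c$, and Proposition 1(b) gives the last sentence of the theorem.

**Choosing the nodes.** Let $v$ be the first node for which $G_{\le v}$ has a cycle. Then $G_{<v}$ has no cycle, and it contains a path between two parents of $v$. Let $s$ be the head of any edge on this path. Put
$$F=\{s\}\cup\mathrm{pa}(s),\qquad D=\{1,\dots,v-1\}\setminus F.$$
Delete all edges into $s$ from $G_{<v}$, and call the result $H$. The members of $F$ lie in different components of $H$. At least two of these components contain a parent of $v$, namely those containing the two ends of the path.

**Making the outcome binary.** For generic $w:\mathcal X_v\to(0,1)$, the function
$$f(x_{<v})=E[w(X_v)\mid x_{<v}]$$
depends on every parent of $v$. For each unit, draw $Z^m\sim\text{Bernoulli}(w(X_v^m))$. The total $\bar Z$ is obtained from $\bar X_v$ by a Markov kernel. So, given any $\bar x_{<v}$, its laws under $P$ and under the law $P'$ of A.1 are within $\varepsilon_N$.

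**Removing $D$.** Let $t(x_D)=\prod_{l\in D}t_l(x_l)$ be positive. Define laws $Q\propto tP$ and $Q'\propto tP'$ of $X_{<v}$, and generate $Z$ from $f$ as before. The factor $t$ cancels when we condition on $\bar x_{<v}$. So the bound $\varepsilon_N$ also holds for $Q$ and $Q'$.

Under $Q'$, the components of $H$ are independent, so $Q'(x_F)$ is flat. The ratio $Q/Q'$ is proportional to $P(x_s\mid x_{\mathrm{pa}(s)})/P(x_s)$. This has two consequences.

First, $a:=Q(x_F)$ is a flat function times $P(x_s\mid x_{\mathrm{pa}(s)})$. In $\Gamma(a)$, the node $s$ is adjacent to each of its parents, since distinct probability vectors are not proportional. So $\Gamma(a)$ is connected.

Second, $Q(x_D\mid x_F)=Q'(x_D\mid x_F)$. This kernel is a product over the components of $H$, and each factor involves at most one member of $F$. By symmetry, the law of $\bar X_D$ given the columns $\mathbf X_F$ depends only on their tables $\bar x_F$. It is also the same under $Q$ and $Q'$.

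We may therefore average over $\bar x_D$ with the same weights on both sides. The laws of $\bar Z$ given $\bar x_F$ under $Q$ and $Q'$ are thus within $\varepsilon_N$. These are exactly the weighted and uniform laws for the pair $(a,\tilde f)$, where
$$\tilde f(x_F)=E_{Q'}[f\mid x_F].$$
Hence $d_N(a,\tilde f)\le\varepsilon_N$.

**The pair is linked for generic $t$.** Let $i\in F$ lie in a component $C$ of $H$ that contains a parent $j$ of $v$. We show that $\tilde f$ depends on $x_i$ for generic $t$. Since there are two such $i$, this completes the proof.

The values of $\tilde f$ are rational functions of the vectors $t_l$. They are defined whenever each $t_l$ is nonnegative and nonzero, so it suffices to find one such choice.

Fix the variables outside $C$ at values for which $f$ still depends on $x_j$. For variables in $D$, do this by making $t_l$ a point mass. Consider the positive distribution
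$$g(x_C,z)=P'(x_C)\,f^z(1-f)^{1-z}.$$
Its graph in the sense of Definition 1 contains the edges of $H$ within $C$ and the edge $j\to z$, so that graph is connected. Then $\Gamma(g)$ is connected too. Otherwise $g$ would split into two independent groups of variables, and no conditional in one group could depend on the other group.

Sum out the variables in $C\setminus\{i\}$ one at a time, with generic weights $t_l$. By Lemma 1, $i$ and $z$ remain connected, and so they end up adjacent. This says that $\tilde f$ depends on $x_i$. ∎

### A.5 Proofs of the corollaries

**Corollary 1.** For this graph, the proof in A.4 selects $v=Z$ and $s=Y$. It uses only the gap $\Delta_{s,v}$, whose maximum is therefore positive. ∎

**Corollary 2.** The proof of Proposition 1(a) allows dependent noise within a unit. All conditionals are defined, since $P(x_{-s}\mid do(x_s))\ge P(x)>0$.

Take tables in which all units have the same values $x_{<v}$. The two laws in $\Delta_{s,v}$ are then multinomial, with the two unit-level conditionals as parameters. Drawing one entry at random from the table recovers these conditionals. Hence $\varepsilon_N\ge\varepsilon_1$.

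If $\varepsilon_1=0$, the chain rule gives $P(x_{-s}\mid do(x_s))=\prod_{v\ne s}P(x_v\mid x_{<v})$. So $\varepsilon_N$ is the same as in the model with independent noise and the same $P$, and Theorem 1 applies. ∎

**Corollary 3.** Treat each group as one variable. By positivity, the conditional law of a group given the earlier groups determines the mechanisms of its members. So it depends on an earlier group exactly when one of these mechanisms does. The group graph is therefore the graph of Definition 1, and Theorem 1 applies. ∎

### A.6 Proof of Theorem 2

Let $e_i$ be the indicator vector of $X_i$ with one category dropped. Every function of $X_i$ is affine in $e_i$. Let $\mathrm{An}(u)$ be the set of ancestors of $u$, including $u$.

(a) We first show that, for $u<v$,
$$\mathrm{An}(u)\text{ meets }\mathrm{An}(j)\text{ for at most one parent }j\text{ of }v.\tag{2}$$
Suppose it meets both $\mathrm{An}(j)$ and $\mathrm{An}(k)$. Then $G_{<v}$ contains a walk from $j$ through $u$ to $k$ with at most one collider. Removing a closed subwalk does not increase the number of colliders. Indeed, if the junction becomes a collider, the walk already turned from forward to backward somewhere in the removed part, endpoints included. So there is a path from $j$ to $k$ with at most one collider. Adding $k\to v\leftarrow j$ gives a cycle with at most two colliders, a contradiction.

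By (2), the parents of each node have disjoint ancestor sets. They are thus independent under both $P$ and $P'$. By induction along the causal order, every variable has the same marginal under $P$ and $P'$. For $v>s$, the joint law of $(X_{\mathrm{pa}(v)},X_v)$ is also the same.

Under either law, put
$$\rho=e_v-E[e_v]-\sum_{j\in\mathrm{pa}(v)}\big(E[e_v\mid X_j]-E[e_v]\big).$$
Let $u<v$. If $\mathrm{An}(u)$ meets $\mathrm{An}(j)$ for a parent $j$, then $(X_u,X_j)$ is independent of the other parents by (2), so $E[\rho\mid X_u,X_j]=0$. Otherwise, $X_u$ is independent of all the parents, so $E[\rho\mid X_u]=0$.

Thus $\rho$ is the residual of the linear regression of $e_v$ on $e_{<v}$. The mean of $e_v$, the regression matrix and the residual covariance therefore agree under $P$ and $P'$. Lemma 4 gives $\delta_N\to0$.

(b) Let $v$ be the first node for which $G_{\le v}$ has a cycle $C$ with at most two colliders. Then $v$ is a collider of $C$. The argument in (a) applies to $G_{<v}$. So, for any $s<v$, the variables before $v$ have the same marginals under $P$ and $P'$.

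The quantities compared in Lemma 4 are rational functions of the positive mechanisms. It therefore suffices to find one $s$ and one choice of positive mechanisms for which they differ. In this choice, mechanisms may ignore some of their parents.

Split each range into two classes, labelled by a sign $\xi_i$, and let $X_i$ be uniform within the class given by its sign. Nodes with no incoming edge of $C$ get independent fair signs. Every other node gets the product of the signs of its parents along $C$, flipped with probability $1/4$.

If $v$ is the only collider, then $C$ has one source and $E[\xi_v]>0$. Let $s$ be any node of $C$ other than the source and $v$. Under $P'$ we have $E[\xi_v]=0$, so the means differ.

If $C$ has a second collider, call it $s$. Then $\xi_s$ and $\xi_v$ are noisy copies of the product of the two source signs, so they are correlated under $P$. Under $P'$, each earlier variable depends on at most one of these sources, so $\xi_v$ is uncorrelated with $e_{<v}$. The regression matrices differ. ∎

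## Appendix B. Auxiliary lemmas

**Lemma 1.** Let $a$ be positive on a box, let $k\in I$, and let $a_t=\sum_{x_k}t(x_k)a$. For generic positive $t$, any two variables other than $k$ that are connected in $\Gamma(a)$ are connected in $\Gamma(a_t)$.

*Proof.* Let $(A,B)$ be a partition of $I\setminus\{k\}$ that separates two vertices connected in $\Gamma(a)$. We show that the matrix $a_t(x_A,x_B)$ has rank at least two for some $t\ge0$, and hence for generic $t$. This suffices, because there are finitely many partitions, and $a_t$ factorizes over the components of its interaction graph.

If an edge of $\Gamma(a)$ joins $A$ to $B$, take $t$ to be the point mass at the value of $x_k$ on a witnessing face.

Otherwise, $a=u(x_A,x_k)\,w(x_B,x_k)$, and $k$ has neighbours in both $A$ and $B$. Proportionality of the vectors $u(\cdot,c)$ is then an equivalence relation on $\mathcal X_k$ with at least two classes. The same is true for the vectors $w(\cdot,c)$.

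Some two values are inequivalent under both relations. To see this, take $c,c'$ inequivalent under the first. If they are equivalent under the second, take $c''$ outside their class for the second relation. Under the first relation, $c''$ is inequivalent to at least one of $c,c'$.

Let $t$ be the indicator of two such values. Then $a_t$ has rank two. ∎

**Lemma 2.** Let $a$ be positive on $\{0,1\}^d$, with $d\ge3$ and $\Gamma(a)$ connected. The sum of $r(a|_B)$ over the $2d$ facets $B$ is at least $d(d-2)$. If equality holds, then $a$ is a flat function times $\lambda^{1[x=p]}$, for some vertex $p$ and some $\lambda\ne1$.

*Proof.* Decompose $\Gamma(a)$ into blocks, that is, maximal 2-connected subgraphs and bridges. Suppose there are $m$ blocks, with $n_1+1,\dots,n_m+1$ vertices. Then $\sum_l n_l=d-1$. Every cycle lies in one block, so the rank of any subgraph is the sum of its ranks within the blocks.

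Fix a block $K$ with $n+1$ vertices, and consider the two facets of a variable $i$.

- Suppose $i\notin K$. Every clique that contains an edge of $K$ lies in $K$, so the odds ratios of that edge do not depend on $x_i$. All edges of $K$ survive on both facets, contributing $2n$.
- Suppose $i\in K$. Each edge of the connected graph $K-i$ survives on at least one of the facets. The contribution is at least $n-1$.

Summing over $i$, the block contributes at least
$$(n+1)(n-1)+2n(d-1-n)=2n(d-1)-n^2-1.$$
The total is therefore at least
$$2(d-1)^2-\sum_l(n_l^2+1)\ \ge\ (d-1)^2-1=d(d-2).$$
The inequality is strict for $m\ge2$, because $(\sum_l n_l)^2\ge\sum_l n_l^2+m(m-1)$.

Now assume equality. Then $m=1$. Also, no edge survives on both facets of any variable, since by submodularity of rank that would raise the contribution by at least one. So each pair $\{j,k\}$ has at most one face with odds ratio different from $1$.

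Write $\log a$ as a multi-affine polynomial $g$, and let $\tau$ be its coefficient of $x_1\cdots x_d$. Each mixed derivative $\partial_j\partial_kg$ is nonzero at no more than one point of $\{0,1\}^{d-2}$. For an edge $\{j,k\}$, it is thus a nonzero multiple of the indicator of a point, and has degree $d-2$. Hence $\tau\ne0$. It follows that for every pair,
$$\partial_j\partial_kg=\tau\prod_{i\ne j,k}(x_i-c_i^{jk}),\qquad c_i^{jk}\in\{0,1\}.$$
The coefficient of $\prod_{l\ne i}x_l$ in $g$ equals $-\tau c_i^{jk}$, so $c_i^{jk}=c_i$ does not depend on $j,k$. Then $g-\tau\prod_i(x_i-c_i)$ has no mixed derivatives, and so it is affine. Finally, $\prod_i(x_i-c_i)$ is, up to sign, the indicator of the vertex $p=\mathbf 1-c$. ∎

The last two lemmas are standard.

**Lemma 3.** Let $Q$ be a positive distribution on a box. Condition $N$ independent rows with law $Q$ on tables whose relative frequencies converge to the marginals of $Q$. Then the empirical distribution of the rows converges to $Q$ in probability.

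*Proof.* Take any arrays whose empirical distributions converge to $Q$. Changing $o(N)$ entries in each column gives them the prescribed tables. By Stirling's formula, the resulting empirical distributions have probability $e^{-o(N)}$, so the conditioning event has at least this probability. By Hoeffding's inequality, any fixed deviation from $Q$ has exponentially small unconditional probability. ∎

**Lemma 4.** Let $P,P'$ be positive laws of $X_{\le v}$ under which each $X_u$, $u<v$, has the same marginal. Under $P$, let $m$ be the mean of $e_v$, let $M$ be its regression matrix on $e_{<v}$, and let $\Omega$ be the residual covariance. Define $m',M',\Omega'$ under $P'$ likewise. Then the $P$-expectation of the TV distance between the two laws of $\bar X_v$ given $\bar X_{<v}$ converges. Its limit is zero if and only if $(m,M,\Omega)=(m',M',\Omega')$.

*Proof.* We use the lattice local limit theorem (Bhattacharya and Ranga Rao, 1976, §22). Let $S_N$ be a sum of $N$ independent copies of a bounded vector in $\mathbb Z^k$, with mean $\mu$ and covariance $\Sigma$. If the differences of its support points generate $\mathbb Z^k$, then
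$$\sup_\sigma\big|N^{k/2}P(S_N=\sigma)-\varphi_\Sigma\big((\sigma-N\mu)/\sqrt N\big)\big|\to0,$$
where $\varphi_\Sigma$ is the centred normal density. By positivity, this applies to $e_{\le v}$ and to $e_{<v}$.

Identify each table with the sum of the corresponding vectors $e_i$. Take any tables with $(\bar x_{<v}-NE[e_{<v}])/\sqrt N\to y$, and divide the two local approximations. The law of $(\bar X_v-Nm)/\sqrt N$ given $\bar x_{<v}$ is then within $o(1)$ in TV of the lattice discretization of $\mathcal N(My,\Omega)$. The same holds for $P'$.

So the TV distance between the two conditional laws tends to $1$ if $m\ne m'$. If $m=m'$, it tends to $\mathrm{TV}(\mathcal N(My,\Omega),\mathcal N(M'y,\Omega'))$. Under $P$, the normalized tables converge in law to a nondegenerate normal vector. By the extended continuous mapping theorem, the expected distance converges to the average of this limit over that vector. The average is zero exactly when the two triples agree. ∎

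## Appendix C. Related work in more detail

**Causal abstraction.** Rubenstein et al. (2017) and Beckers and Halpern (2019) require the permitted realizations of a macro-intervention to have the same effect. We follow the weaker, realization-dependent approach of Zhu et al. (2024), from whom we take natural realizations and macro-confounding. Xia and Bareinboim (2025) also define lossy abstractions through soft interventions, which may depend on a variable's parents, and give graphical identification criteria. Massidda et al. (2026) study when linear abstractions preserve causal sufficiency. Theorem 1 instead fixes the aggregation map and decides confounding for every positive unit model.

**Sums over independent units.** Danks and Glymour (2001) and Chu et al. (2003) identify cases in which conditional independences survive summation, including linear models and binary variables on singly connected graphs. Theorem 1(a) is an interventional, multi-valued version of the binary case. Fan et al. (2024) characterize the preservation of chains and forks by an integral equation and show that partial linearity suffices. Luo et al. (2026) show that preserving additive-noise or post-nonlinear functional forms under linear aggregation forces affine mechanisms. To our knowledge, no earlier work proves that every cycle confounds the tables, at any population size.

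**Ecological inference and graphical models.** That marginal tables lose the matching between variables, and that this biases conclusions, is the classical ecological problem (Robinson, 1950; Greenland and Morgenstern, 1989). Example 1 is an instance of it. Markov properties of overlapping clique tables in decomposable models appear in Dawid and Lauritzen (1993) and Sheldon and Dietterich (2011). The macro mechanisms in Theorem 1(a) match units at random along each edge. This parallels the random graph covers that describe the Bethe approximation (Vontobel, 2013), which is also exact on trees.
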